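\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mn}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TP}{\mathrm{TP}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Totally positive success epochs and the Poisson worst case\\ in last-success problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player sees finitely many successes arrive and must accept or reject each on the spot. The payoff depends on the ranks, counted from the end, of those accepted. We assume that the success epochs form a totally positive Markov chain, as they do for independent trials, for Markov trials with nonpositively correlated neighbours, and for renewal processes with P\'olya frequency gaps. We prove that (i) in discrete time, the successes can be relabelled online to become those of independent trials with nonincreasing success probabilities, and (ii) in discrete time, or in continuous time under a continuity assumption, a random clock \emph{independent of the chain} carries the successes exactly onto the initial points of a Poisson process. Consequently, for every bounded payoff that cannot gain from successes earlier than the last $m$, the Poisson value is the sharp lower bound over all such chains having at least $m$ successes. Total positivity of order two does not suffice for this bound. For finite chains with positive forward transitions, we identify the minors whose nonnegativity is necessary and sufficient for (i) to hold between any two epochs under every reweighting of the odds.
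\end{abstract}

\section{Introduction}

Successes occur at random epochs $0<M_1<\dots<M_N$, where $N<\infty$ almost surely (a.s.). A player who knows their joint law observes them in order and irrevocably accepts or rejects each one. The success at $M_k$ has \emph{rank} $N-k+1$, so the last success has rank one. If $R$ is the set of accepted ranks, the player receives $w(R)$, where the \emph{payoff} $w$ maps finite subsets of $\mn=\{1,2,\dots\}$ to $[0,1]$. A limit of $r$ choices is imposed by setting $w(R)=0$ for $|R|>r$.

Let $V(w)$ be the supremum of $\E w(R)$ over randomised nonanticipating strategies. Let $v_t(w)$ be the same quantity for a unit-rate Poisson process on an interval of length $t$, and call $v(w)\coloneqq\sup_t v_t(w)$ the \emph{Poisson value}. We say that $w$ has \emph{depth} $m$ if
\[
w(R\cap[1,k])\ge w(R)\qquad\text{for all } R \text{ and all } k\ge m .
\]
For example, any objective of catching prescribed ranks among the last $m$ with a limited number of choices has depth $m$.

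For independent trials, Bruss \cite{Bruss00,Bruss03} solved the problem of stopping on the last success and showed that its value is at least $1/e$ once the odds sum to at least one. Matsui and Ano obtained sharp bounds for catching the last success with $r$ choices \cite{MA16} and for selecting $k$ of the last $m$ successes \cite{MA17}. Each of these bounds is a Poisson value, but the proofs depend on the payoff. They use Newton's inequalities, or they split a trial into smaller ones, as does the recent Poisson embedding of Ano \cite{Ano26}. Splitting lets several Poisson points represent one success. This alters the ranks, which is harmless for the last success but not for the second last. For dependent trials, optimal rules are known under various hypotheses \cite{HY,Ferguson}. Ano \cite{Ano26} shows that Markov-dependent trials admit no universal lower bound in general, and recovers the Poisson constants in a limit of rare successes.

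Derbazi \cite{Derbazi} observed that the success epochs of independent trials form a totally positive Markov chain, and used minors of order at most three to study the myopic rule. Recall that a matrix is $\TP_r$ if its minors of order at most $r$ are nonnegative, and \emph{totally positive} ($\TP$) if this holds for every $r$. We prove a converse to that observation: the observer of any $\TP$ chain of success epochs in discrete time can turn it online into independent trials. We also show that a $\TP$ chain, subject to a continuity assumption if time is continuous, becomes a Poisson process under a time change that can be drawn before the game starts. Neither transformation creates, destroys or reorders successes. For every payoff of depth $m$ this gives
\begin{equation}\label{eq.main}
\inf\{V(w): \text{the chain is } \TP \text{ and } N\ge m \text{ a.s.}\}=v(w).
\end{equation}
To our knowledge, \eqref{eq.main} is new even for independent trials.

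Section 2 derives an interlacing property from the variation-diminishing property. Section 3 contains the two transformations, the proof of \eqref{eq.main}, and results on how much positivity they need. Section 4 gives explicit bounds, which apply in particular to Markov-dependent trials and renewal processes.

\section{Transformations Diminishing the Winding of a Sequence}

Let $S(u)$ be the number of sign changes in a finite real row vector $u$, with zeros discarded. We use the following classical result.

\begin{thm}[Chapter 5 in \cite{Karlin}]\label{thm.vd}
If $K$ is a finite $\TP$ matrix, then $S(uK)\le S(u)$ for every real $u$.
\end{thm}

\begin{define}[Winding]
Let $\angle(a,b)\in[0,\pi]$ be the angle between nonzero complex numbers $a$ and $b$. The winding of a finite complex vector $u$ with no zero entry is $T(u)\coloneqq\sum_i\angle(u_i,u_{i+1})$.
\end{define}

The next proof borrows the averaging over directions used by F\'ary and Milnor for total curvature \cite{Milnor}.

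\begin{lemma}\label{lem.wind}
If $K$ is a finite $\TP$ matrix and neither $u$ nor $uK$ has a zero entry, then $T(uK)\le T(u)$.
\end{lemma}
\begin{proof}
The set of $\phi\in[0,\pi)$ for which $\im(e^{\mathrm i\phi}a)$ and $\im(e^{\mathrm i\phi}b)$ have opposite signs has measure $\angle(a,b)$. Hence $T(u)=\int_0^\pi S(\im(e^{\mathrm i\phi}u))\,d\phi$. Apply Theorem \ref{thm.vd} under the integral.
\end{proof}

\begin{define}[Interlacing and profile]
Let $A,B$ be nonzero polynomials with nonnegative coefficients. Write $A\prec B$ if
\begin{equation}\label{eq.prec}
\frac{A(z)}{B(z)}=c+\sum_k\frac{c_k}{z+x_k},\qquad c,c_k,x_k\ge0,
\end{equation}
with a finite sum. If $A$ is real-rooted, its profile $p_1(A)\ge p_2(A)\ge\cdots$ is the sequence in $[0,1]$, padded with zeros, for which $A(z)=A(1)\prod_l\bigl(1+p_l(A)(z-1)\bigr)$.
\end{define}

\begin{lemma}\label{lem.profile}
If $A\prec B$ and $A$ is real-rooted, then $B$ is real-rooted and $p_l(A)\le p_l(B)$ for all $l$.
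\end{lemma}
\begin{proof}
A zero of $B$ is a zero of $A$ or a pole of $A/B$, so it is real. Unless it is constant, $A/B$ has negative derivative away from its poles and is positive to the right of all of them. Thus each interval $[-x,0]$ contains at least as many poles as zeros of $A/B$, and so at least as many zeros of $B$ as of $A$. A zero at $-x$ corresponds to the entry $1/(1+x)$ of the profile, which proves the inequality.
\end{proof}

\subsection{The Markov chain of success epochs}

Put $M_0=0$ and $M_k=\infty$ for $k>N$. We call $M$ a \emph{success chain} if it is a time-homogeneous Markov chain with kernel $P$, where $P(x,\cdot)$ is carried by $(x,\infty]$ for finite $x$, in one of two settings.
\begin{itemize}
\item \emph{Discrete time.} The state space $\cS$ is $\{0,\dots,n,\infty\}$ or $\{0,1,\dots\}\cup\{\infty\}$. States that are a.s.\ never visited are deleted and the others renumbered.
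\item \emph{Continuous time.} Here $\cS=[0,\infty]$, and we require $x\mapsto P(x,\cdot)$ to be right-continuous in total variation. A bounded horizon is covered by an increasing change of scale.
\end{itemize}
In both settings $N<\infty$ a.s.

\begin{define}[Totally positive chain]
A success chain is $\TP$ if $\det[P(x_a,I_b)]_{a,b=1}^k\ge0$ for every $k$, all finite states $x_1<\dots<x_k$ and all intervals $I_1<\dots<I_k$ in $(0,\infty]$.
\end{define}

In discrete time this says that the transition matrix, including the column of $\infty$, is $\TP$. Independent trials have this property \cite{Derbazi}. It survives the deletion of unvisited states and, by multilinearity, the merging of adjacent columns.

For the rest of this section time is discrete. Let $\sigma_j\coloneqq\min\{k:M_k=j\}$ and
\[
G_j(z)\coloneqq\E[z^{\sigma_j};\,\sigma_j<\infty],\qquad F(z)\coloneqq\E z^N .
\]
Then $G_0=1$, $G_\infty=zF$, and
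\begin{equation}\label{eq.rec}
G_j(z)=z\sum_{i<j}G_i(z)P(i,j),\qquad j\in\cS\setminus\{0\}.
\end{equation}
When $\cS$ is finite we also write $n+1$ for $\infty$.

Br\"and\'en and Saud Maia Leite \cite{BS} proved interlacing for the recursion \eqref{eq.rec} when $I+P$ is $\TP$, and also for Toeplitz $\TP$ matrices $P$. The next result is a variant of theirs, proved by a different method.

\begin{thm}\label{thm.interlace}
For a finite $\TP$ success chain, $G_{j-1}\prec G_j$ for $1\le j\le n+1$.
\end{thm}
\begin{proof}
Since $G_1=zP(0,1)$, we may assume $j\ge2$. Fix $z$ in the open upper half-plane at which none of $G_0,\dots,G_j$ vanishes. The direct sum $K$ of $(P(i,l))_{0\le i<j,\,1\le l\le j}$ and the $1\times1$ matrix $(1)$ is $\TP$. By \eqref{eq.rec},
\[
(zG_0,\dots,zG_{j-1},zG_{j-1})\,K=(G_1,\dots,G_j,zG_{j-1}).
\]
Apply Lemma \ref{lem.wind} and cancel the angles common to both sides. What remains is
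\[
\angle(G_{j-1},G_j)+\angle(G_j,zG_{j-1})\le\angle(G_0,G_1)=\arg z .
\]
As $\arg z<\pi$, this forces $G_j/G_{j-1}$ into the sector between $1$ and $z$.

The real rational function $Q\coloneqq G_{j-1}/G_j$ therefore satisfies $\im Q\le0$ on the upper half-plane, apart from finitely many points. Inspecting its leading term at each pole and at infinity, we find that the poles are real and simple with positive residues, and that the polynomial part is $c-c'z$ with $c'\ge0$. Since $Q$ is finite and positive on $(0,\infty)$, the poles are nonpositive, $c'=0$ and $c\ge0$.
\end{proof}

\begin{prop}\label{prop.spectrum}
For a $\TP$ success chain in discrete time there are numbers $1\ge p_1\ge p_2\ge\dots\ge0$ with $\sum_lp_l<\infty$ such that $F(z)=\prod_l(1+p_l(z-1))$. For each finite state $j\ge1$, the polynomial $G_j/z$ is real-rooted and $p_l(G_j/z)\le p_l$ for all $l$.
\end{prop}
\begin{proof}
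Let $N_j$ be the number of successes up to epoch $j$, and let $F_j(z)\coloneqq\E z^{N_j}$. Merge all states beyond $j$ with $\infty$. Theorem \ref{thm.interlace} gives $G_0\prec\dots\prec G_j\prec zF_j$. By Lemma \ref{lem.profile} these polynomials are real-rooted, and $p_l(G_j/z)\le p_l(F_j)$.

Since $N_j-N_{j-1}$ indicates a success at $j$, we have $zF_j-zF_{j-1}=(z-1)G_j$. Expanding $G_j/(zF_j)$ as in \eqref{eq.prec} gives
\[
\frac{F_{j-1}}{F_j}=1-(z-1)\frac{G_j}{zF_j}=c''-cz+\sum_k\frac{c_k(1+x_k)}{z+x_k}
\]
for a real constant $c''$. Positivity on $(0,\infty)$ forces $c=0$ and $c''\ge0$, so $F_{j-1}\prec F_j$. Hence $p_l(F_j)$ increases with $j$ to a limit $p_l$.

Let $U_l$ be independent and uniform on $[0,1]$. Then $N_j$ has the law of $\#\{l:U_l<p_l(F_j)\}$, so by monotone convergence $N$ has the law of $\#\{l:U_l<p_l\}$. Finally, $N<\infty$ implies $\sum_lp_l<\infty$ by the Borel--Cantelli lemma.
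\end{proof}

We call $(p_l)$ the \emph{spectral profile} of the chain. It depends only on the law of $N$.

\section{Extremality of independent trials and of the Poisson process}

\subsection{Reduction to independent trials}

\begin{define}[Reduction]
A success chain $M$ \emph{reduces to independent trials} with profile $p$ if there is a sequence $L=(L_k)_{k\ge0}$ such that
\begin{enumerate}[label=\rm(\roman*)]
\item $L_k$ is a function of $M_1,\dots,M_k$ and of randomness independent of $M$;
\item $L_k=\infty$ exactly when $M_k=\infty$;
\item $L$ has the law of the success chain of independent trials with success probabilities $p_1,p_2,\dots$
\end{enumerate}
\end{define}

We construct $L$ from an intertwining by the coupling of Diaconis and Fill \cite{DF}. Expanding in a basis of products of ordered linear factors is an idea used for passage times by Fill \cite{Fill}.

\begin{thm}\label{thm.reduce}
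Every $\TP$ success chain in discrete time reduces to independent trials with its spectral profile.
\end{thm}
\begin{proof}
We use total positivity only through the conclusions of Proposition \ref{prop.spectrum}. Let $P'$ and $G'_l$ refer to the independent trials, whose finite states are $0$ and those $l$ with $p_l>0$. Put $B_h(z)\coloneqq\prod_{l\le h}(1+p_l(z-1))$. Then $G'_0=1$ and $G'_l=p_lzB_{l-1}$, which has degree $l$.

\emph{Step 1: a nonnegative expansion.} Fix a finite $j\ge1$. Let $d$ be the degree of $G_j/z$ and $(\alpha_l)$ its profile. Since $\prob(N\ge d+1)>0$, we have $p_{d+1}>0$. For $0\le h<l\le d$ we have $\alpha_l\le p_l\le p_{h+1}$, and
\[
(1+\alpha_l(z-1))B_h=\Bigl(1-\frac{\alpha_l}{p_{h+1}}\Bigr)B_h+\frac{\alpha_l}{p_{h+1}}B_{h+1}.
\]
Multiplying in the factors for $l=1,\dots,d$ shows that $G_j/z$ is a nonnegative combination of $B_0,\dots,B_d$. Thus for every finite $j$ there is a finite expansion
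\begin{equation}\label{eq.link}
G_j=\sum_l\Lambda(l,j)G'_l,\qquad\Lambda(l,j)\ge0 .
\end{equation}
Here $\Lambda(0,0)=1$, and the other entries in row $0$ and column $0$ vanish. Put $\Lambda(\infty,\infty)=1$, and let the other entries in row $\infty$ and column $\infty$ vanish too.

\emph{Step 2: intertwining.} We claim that for finite $h$ and $j\ne0$,
\begin{equation}\label{eq.intertwine}
\Delta(h,j)\coloneqq\sum_i\Lambda(h,i)P(i,j)=\sum_lP'(h,l)\Lambda(l,j).
\end{equation}
By \eqref{eq.rec} for the two chains, \eqref{eq.link} and $G_\infty=G'_\infty$, each side is the coefficient of $G'_h$ in an expansion of $G_j/z$ with nonnegative coefficients. It suffices to show that such an expansion is unique. For finite sums this follows from the degrees.

An infinite sum arises only for $j=\infty$, where the function expanded is the entire function $F$. Suppose that two expansions first differ at $h$. Remove the earlier terms and divide by $G'_h$. The resulting series consist of polynomials with nonnegative coefficients and converge on $(0,\infty)$, so they define the same entire function. Evaluating at the zero of the linear polynomial $G'_{h+1}/G'_h$ shows that the coefficients at $h$ agree, a contradiction.

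\emph{Step 3: the labels.} Put $L_0=0$. If $L_{k-1}=h<\infty$ and $M_k=j$, use fresh randomness to choose $L_k=l$ with probability $P'(h,l)\Lambda(l,j)/\Delta(h,j)$. Once $L$ reaches $\infty$ it stays there. We show by induction that, for $l_0=0$ and finite $l_1,\dots,l_{k-1}$,
\[
\prob(L_1=l_1,\dots,L_k=l_k,\ M_k=j)=\Lambda(l_k,j)\prod_{a=1}^kP'(l_{a-1},l_a).
\]
This holds for $k=0$. If it holds for $k-1$, then the event $\{L_1=l_1,\dots,L_{k-1}=l_{k-1},M_k=j\}$ has probability $\Delta(l_{k-1},j)\prod_{a<k}P'(l_{a-1},l_a)$. So the choice of $L_k$ is a.s.\ well defined, and the formula follows for $k$. By construction $L_k=\infty$ exactly when $M_k=\infty$. Taking $l_k=j=\infty$ identifies the law of $L$.
\end{proof}

\begin{cor}\label{cor.reduce}
Among $\TP$ success chains in discrete time with a given law of $N$, the independent trials with nonincreasing success probabilities minimise $V(w)$ for all payoffs $w$ simultaneously.
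\end{cor}
\begin{proof}
The observer of $M$ can compute $L$ and play on it any strategy for the independent trials. The ranks in $M$ and $L$ coincide.
\end{proof}

\subsection{The Poisson clock}

The classical time change that produces a Poisson process is the compensator \cite{Pap}, which is a functional of the process. To control ranks from the end, it would have to be run backwards from the horizon, and the player could not evaluate it. The next theorem gives a backward clock that does not depend on the process at all.

\begin{thm}\label{thm.clock}
Let $M$ be a $\TP$ success chain, in discrete or continuous time. There is a random nonincreasing function $\theta:\cS\to[0,\infty)$, independent of $M$, with independent increments and $\theta(\infty)=0$, such that
\begin{equation}\label{eq.points}
\theta(M_N)<\dots<\theta(M_1)<\theta(0)<\theta(0)+\xi_1<\theta(0)+\xi_1+\xi_2<\cdots
\end{equation}
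are the points of a unit-rate Poisson process on $(0,\infty)$. Here $\xi_1,\xi_2,\dots$ are standard exponential variables, independent of each other and of $(M,\theta)$. Moreover,
\begin{equation}\label{eq.laplace}
\E e^{-s\theta(0)}\le 1\big/\E(1+s)^{N+1},\qquad s\ge0 .
\end{equation}
\end{thm}
\begin{proof}
\emph{Finite state space.} Put $g_j(s)\coloneqq G_j(1+s)/G_j(1)$. By Theorem \ref{thm.interlace}, $g_{j-1}/g_j$ has the form $c+\sum_kc_k/(s+1+x_k)$ with $c,c_k,x_k\ge0$, and it equals one at $s=0$. It is therefore the Laplace transform of a mixture of exponential laws and an atom at zero. Take independent variables $\eta_1,\dots,\eta_{n+1}$ with these laws, independent of $M$, and set $\theta(i)\coloneqq\sum_{j>i}\eta_j$. Then
\[
\E e^{-s(\theta(i)-\theta(j))}=g_i(s)/g_j(s),\qquad i<j .
\]
In particular, \eqref{eq.laplace} holds with equality.

Read backwards from $n+1$ to $0$, the path of $M$ is a Markov chain with kernel $\widehat P(j,i)=G_i(1)P(i,j)/G_j(1)$. Indeed, $G_0(1)=G_{n+1}(1)=1$, and the other factors telescope along a path. By \eqref{eq.rec}, for every $j\ge1$,
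\begin{equation}\label{eq.gap}
\sum_{i<j}\widehat P(j,i)\,\E e^{-s(\theta(i)-\theta(j))}=\frac{\sum_{i<j}G_i(1+s)P(i,j)}{G_j(1+s)}=\frac1{1+s}.
\end{equation}
Continue the reversed chain through $-1,-2,\dots$ in unit steps, and put $\theta(-k)\coloneqq\theta(0)+\xi_1+\dots+\xi_k$. The left side of \eqref{eq.gap} then equals $1/(1+s)$ for $j\le0$ as well.

Let $J_0=n+1>J_1>\cdots$ be the reversed path. Since $\theta$ is independent of it and has independent increments, we have, with $j_0=n+1$,
\[
\E\prod_{a=1}^ke^{-s_a(\theta(J_a)-\theta(J_{a-1}))}=\sum_{j_1,\dots,j_k}\prod_{a=1}^k\widehat P(j_{a-1},j_a)\,\E e^{-s_a(\theta(j_a)-\theta(j_{a-1}))}=\prod_{a=1}^k\frac1{1+s_a}.
\]
The last equality follows by summing over $j_k,\dots,j_1$ in turn. Hence the gaps in \eqref{eq.points} are independent standard exponential variables.

\emph{General state space.} Let $\cS_n$ consist of $\infty$ and the multiples of $2^{-n}$ in $\cS\cap[0,n]$. Let $\lceil x\rceil_n$ be the least point of $\cS_n$ that is at least $x$, and let $M^{(n)}$ be the chain with kernel $P(\lceil x\rceil_n,\cdot)$. Then $\lceil M^{(n)}\rceil_n$ is a finite $\TP$ success chain. Extend its clock $\theta_n$ to $\cS$ by giving $x$ the value at the first state $\ge x$ that this finite chain can visit.

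Coupling the transitions maximally, one step at a time, we obtain for every $k$
\[
\prob(M^{(n)}\ne M)\le\prob(N\ge k)+\sum_{a<k}\E\bigl\|P(M_a,\cdot)-P(\lceil M_a\rceil_n,\cdot)\bigr\|_{\rm TV}.
\]
By dominated convergence, $\prob(M^{(n)}\ne M)\to0$. Also $\prob(M_N>n)\to0$. Two things follow. First, the number $N^{(n)}$ of successes in the finite chain converges in law to $N$. Second, if $\theta_n$ is independent of $M$, the sequence \eqref{eq.points} formed from $M$ and $\theta_n$ converges in total variation to a Poisson process.

The variables $\theta_n(0)$ are tight, because each is the $(N^{(n)}+1)$th point of a Poisson process. Let $\mathcal D$ be the countable set made up of all the grids and all atoms of the laws of the $M_k$. Passing to a subsequence and using Skorokhod's representation, we may assume that $\theta_n$ converges a.s.\ on $\mathcal D$ to a limit $\theta$, with all these clocks independent of $(M,\xi)$. Extend $\theta$ outside $\mathcal D$ by right limits. It is nonincreasing and has independent increments, and $\theta_n\to\theta$ at its continuity points.

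The discontinuities of $\theta$ are countable and independent of $M$. So each $M_k$ a.s.\ lies in $\mathcal D$ or is a continuity point, and $\theta_n(M_k)\to\theta(M_k)$ a.s. Hence \eqref{eq.points} is a Poisson process. Inequality \eqref{eq.laplace} follows from the finite case by Fatou's lemma.
\end{proof}

For independent trials with probabilities $p_1,\dots,p_n$ in any order, the clock is $\theta(i)=\sum_{j=i}^np_j\zeta_j$, where $p_0=1$ and the $\zeta_j$ are independent standard exponential variables. In this case the theorem is a form of the familiar thinning of a pure birth process.

\subsection{The worst case of a selection problem}

\begin{thm}\label{thm.minimax}
Let $M$ be a $\TP$ success chain and $w$ a payoff.
\begin{enumerate}[label=\rm(\roman*)]
\item If $w$ has depth $m$, then $V(w)\ge v(w)-\prob(N<m)$.
\item If $w$ has depth $m$, then \eqref{eq.main} holds, and the infimum is the same over finite sequences of independent trials with $N\ge m$ a.s.
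\item For arbitrary $w$ and $0<t\le\mu\coloneqq1+\E N$, we have $V(w)\ge v_t(w)-e^{\mu-t}(t/\mu)^\mu$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix a strategy for the Poisson problem of length $t$. If points are located by the time remaining, this strategy inspects the points of $(0,t]$ in decreasing order. The observer of $M$ draws $\theta$ and $\xi$ in advance and presents to the strategy the points of \eqref{eq.points} that lie in $(0,t]$. The points $\ge\theta(0)$ are fictitious and are presented before the game starts. The point $\theta(M_k)$ is presented when $M_k$ is observed, and that success is accepted if the strategy accepts the point.

This is a nonanticipating strategy for $M$. By Theorem \ref{thm.clock}, the set $R$ of ranks of the accepted points has the same law as in the Poisson problem. The set of ranks of the accepted successes is $R\cap[1,N]$.

If $w$ has depth $m$, then $w(R\cap[1,N])\ge w(R)$ on $\{N\ge m\}$, which proves (i). For any $w$, the two sets coincide unless $\theta(0)\le t$. By \eqref{eq.laplace} and Jensen's inequality, $\mu<\infty$ and $\prob(\theta(0)\le t)\le e^{st}(1+s)^{-\mu}$. Taking $1+s=\mu/t$ proves (iii).

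For (ii), take $m$ sure successes followed by $n$ independent trials with success probability $1-e^{-t/n}$. A Poisson observer can imitate any strategy for these trials by cutting the interval into $n$ equal cells, treating the first point in each cell as a success, and discarding acceptances of the sure successes. The imitation earns at least as much, unless there are fewer than $m$ points or some cell contains two. Therefore
\[
V(w)\le v(w)+\sum_{j<m}e^{-t}\frac{t^j}{j!}+\frac{t^2}{n}.
\]
Let $n\to\infty$ and then $t\to\infty$, and combine with (i).
\end{proof}

With a single choice, the condition $N\ge m$ can be replaced by one that allows few successes.

\begin{cor}\label{cor.single}
Let $w(\{j\})=w_j$, let $w$ vanish on all other sets, and put $w_0=0$. If $M$ is a $\TP$ success chain and $\E w_{N+k}\le\E w_N$ for all $k\ge1$, then $V(w)\ge v(w)$.
\end{cor}
\begin{proof}
In the preceding construction we may assume that the Poisson strategy accepts at most one point. Condition on $\theta$, $\xi$ and the randomisation of the strategy, all of which are independent of $M$. If no fictitious point is accepted, the conditional mean of $w(R)$ is at most $V(w)$. Otherwise it equals $\E w_{N+k}$ for some $k\ge1$. This is at most $\E w_N$, which the player can obtain by accepting the first success.
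\end{proof}

\subsection{The order of total positivity}

\begin{prop}\label{prop.tp2}
There exist $m$, a single-choice payoff $w$ of depth $m$, and a finite success chain with a $\TP_2$ transition matrix and $N\ge m$, such that $V(w)<v(w)$.
\end{prop}
\begin{proof}
Take $36$ fair independent trials, conditioned on a success among the first $24$ and a success among the last $24$. Precede them by any number of sure successes. The path is uniform among those allowed by a zero--one matrix $W$ whose $i$th row is the indicator of an interval $(i,b_i]$, with $b_i$ nondecreasing. Such a matrix is $\TP_2$. The path is thus a Markov chain with the $\TP_2$ matrix $W(i,j)h_j/h_i$, where $h_i$ counts the allowed paths from $i$ to $\infty$.

The generating function $F$ of the number of successes in the $36$ trials is proportional to $u^3-2u+1$, where $u=(1+z)^{12}$. With $\varphi=(1+\sqrt5)/2$, it vanishes at
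\[
z_0=\varphi^{1/12}e^{\mathrm i\pi/12}-1\approx0.0054+0.2694\,\mathrm i ,
\]
where $\re z_0>0$ and $|z_0|<1$.

Let $\mathcal K$ be the set of power series $\rho+Fc$ in which $\rho$ and $c$ have nonnegative coefficients and no constant term, $\deg\rho\le36$, and $\rho(1)+c(1)\le1$. It is convex, and compact for coefficientwise convergence. For any single-choice strategy and any number of sure successes, $\sum_{j\ge1}\prob(R=\{j\})z^j$ lies in $\mathcal K$. The term $Fc$ accounts for accepting a sure success.

Accepting the first Poisson point gives instead the series $\Pi(z)=e^{-t}(e^{tz}-1)$. Suppose that $\rho+Fc\in\mathcal K$ equals $\Pi+\delta$, where $\delta$ has nonnegative coefficients. Then $\delta(1)\le e^{-t}$ and $\rho(1)\le e^{-t}\sum_{j=0}^{36}t^j/j!$. Evaluating at $z_0$ yields
\[
e^{t\re z_0}\le2+\sum_{j=0}^{36}\frac{t^j}{j!},
\]
which is false for large $t$. For such $t$, the set $\mathcal K$ is disjoint from the closed convex set of series that dominate $\Pi$ coefficientwise. A continuous linear functional separates the two sets strictly, being smaller on $\mathcal K$. It involves only finitely many coefficients, with weights $w_1,\dots,w_m$. The weights are nonnegative because the second set is closed upwards. Scale them into $[0,1]$ and use $m$ sure successes.
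\end{proof}

For the reduction to independent trials, the relevant minors can be identified exactly. Take states $a<b$ and weights $y_i>0$. The corresponding \emph{reweighted bridge} gives the success set $\{i_1<\dots<i_k\}\subset(a,b)$ a probability proportional to
\begin{equation}\label{eq.bridge}
P(a,i_1)P(i_1,i_2)\cdots P(i_k,b)\,y_{i_1}\cdots y_{i_k},
\end{equation}
read as $P(a,b)$ when $k=0$. It describes the trials between successes at $a$ and $b$ after the odds of trial $i$ have been multiplied by $y_i$. It is again a success chain, with initial state $a$ and terminal state $b$.

\begin{thm}\label{thm.converse}
For a finite success chain with $P(i,j)>0$ for all $i<j$, the following are equivalent.
\begin{enumerate}[label=\rm(\roman*)]
\item $\det[P(i_s,i_{t+2})]_{s,t=1}^k\ge0$ for all $k\ge2$ and all states $i_1<\dots<i_{k+2}$.
\item Every reweighted bridge reduces to independent trials.
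\item In every reweighted bridge, the number of successes has the law of a sum of independent Bernoulli variables.
\end{enumerate}
For no fixed $r$ does $\TP_r$ imply these conditions for chains of all sizes.
\end{thm}
\begin{proof}
Let $C_{a,b}(z)$ be the sum of the weights \eqref{eq.bridge}, each multiplied by $z^k$. It has degree $b-a-1$ and positive coefficients, and (iii) says that it is always real-rooted. For $b-a\ge3$ write
\[
A=C_{a,b-1},\qquad B=C_{a+1,b},\qquad C=C_{a,b},\qquad H=C_{a+1,b-1}.
\]
Let $A_0,B_0,C_0$ be the same sums with intermediate states restricted to $K=\{a+2,\dots,b-2\}$. With $\alpha=y_{a+1}P(a,a+1)$ and $\beta=y_{b-1}P(b-1,b)$, we have
\[
A=A_0+\alpha zH,\qquad B=B_0+\beta zH,\qquad C=C_0+\alpha zB_0+\beta zA_0+\alpha\beta z^2H .
\]
Hence $D\coloneqq AB-HC=A_0B_0-HC_0$.

Put $X=\{a,a+1\}$, $Z=\{b-1,b\}$ and $Y=z\diag(y_i)_{i\in K}$. Since $P_{KK}$ is strictly triangular,
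\[
\begin{pmatrix}A_0&C_0\\H&B_0\end{pmatrix}=P_{XZ}+P_{XK}(Y^{-1}-P_{KK})^{-1}P_{KZ},
\]
and Schur's formula gives
\begin{equation}\label{eq.D}
D=\det(-Y)\det\begin{pmatrix}P_{XZ}&P_{XK}\\P_{KZ}&P_{KK}-Y^{-1}\end{pmatrix}
=\sum_{I\subset K}(-z)^{|I|}\det P_{X\cup I,\,I\cup Z}\prod_{i\in I}y_i .
\end{equation}
The last step expands in the diagonal entries of $Y^{-1}$ and moves two columns, which is an even permutation. The minors in \eqref{eq.D} are of the kind in (i).

(i)$\Rightarrow$(ii). We prove by induction on $b-a\ge2$ that $C_{a,b-1}\prec C_{a,b}$ and $C_{a+1,b}\prec C_{a,b}$. By Lemma \ref{lem.profile}, these polynomials are then real-rooted. The case $b-a=2$ is clear, so assume $H\prec A$ and $H\prec B$. If $D\equiv0$, then $A/C=H/B$ and $B/C=H/A$, as required.

Otherwise \eqref{eq.D} shows that $D>0$ on $(-\infty,0)$, so $HC<0$ at each zero of $A$. Thus $H$ and $A$ have no common zero. By $H\prec A$, the zeros $0>z_1>z_2>\cdots$ of $A$ are simple and $H(z_k)$ has sign $(-1)^{k-1}$. So $C(z_k)$ has sign $(-1)^k$. As $C(0)>0$ and $\deg C=\deg A+1$, the zeros of $C$ are real and strictly interlace those of $A$. The residues of $A/C$ are then positive, and $A\prec C$. The same argument gives $B\prec C$.

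In the bridge, $G_j$ is a multiple of $zC_{a,j}$ for $a<j\le b$. Hence $G_a\prec\dots\prec G_b$, and Lemma \ref{lem.profile} gives the conclusions of Proposition \ref{prop.spectrum}. The proof of Theorem \ref{thm.reduce} now applies.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that a minor in (i) is negative, and take $a=i_1$, $b=i_{k+2}$. Real-rootedness is preserved when weights tend to zero, so we may delete all states not involved and renumber. Set $y_i=1$ on $K$. By \eqref{eq.D}, there is $x>0$ such that $D<0$ on $(-\infty,-x]$.

The polynomials $A_0,B_0,H$ have degree $|K|$ and positive coefficients. After enlarging $x$, the functions $f_1=-A_0/(zH)$ and $f_2=-B_0/(zH)$ are therefore positive and increasing on $(-\infty,-x]$, and they tend to $0$ at $-\infty$. Choose $z_*<-x$, and choose the two remaining weights so that $\alpha=f_1(z_*)$ and $\beta=f_2(z_*)$. On $(-\infty,-x]$,
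\[
HC=z^2H^2(\alpha-f_1)(\beta-f_2)-D>0 .
\]
So all real zeros of $C$ lie in $(-x,0)$. However, the product of the moduli of all its zeros is a fixed multiple of $1/(\alpha\beta)$, which is unbounded as $z_*\to-\infty$. This contradicts (iii).

For the last assertion, take $\pi/(r+2)<\phi<\pi/(r+1)$. On $r+3$ states, let $W(i,i+1)=W(i,i+3)=1$ and $W(i,i+2)=2\cos\phi$, with all other entries zero. For consecutive states, the minor in (i) is a tridiagonal determinant equal to $\sin((k+1)\phi)/\sin\phi$. This is positive for $k\le r$ and negative for $k=r+1$. Every nonzero minor of $W$ is a product of ones and of such determinants of no greater order, so $W$ is $\TP_r$. Multiply $W$ on the right by the $\TP$ matrix $(\varepsilon^{j-i}\mathbf 1\{j\ge i\})$. For small $\varepsilon>0$, the product is $\TP_r$, is positive above the diagonal, and violates (i). Conjugation by a positive diagonal matrix makes its nonterminal rows sum to one.
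\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}[label=\rm(\roman*)]
\item The law of $N$ alone does not give Corollary \ref{cor.reduce}. Drop two independent uniform points on $[0,1]$ and count those in $[0,2/3]$ as successes. Then $N$ is binomial with parameters $2$ and $2/3$. The last success is caught with probability at most $\int_0^{2/3}2\max(\frac13,\frac23-s)\,ds=\frac59$, whereas two independent trials with the same law of $N$ give $\frac23$.
\item The proof of Corollary \ref{cor.reduce} is unchanged if the payoff also depends on $N$ and on i.i.d.\ marks, independent of $M$, that are revealed at the successes.
\item We do not know whether some finite order of total positivity suffices for \eqref{eq.main}.
\end{enumerate}
\end{rem}

\section{Applications}

We first exhibit two classes of dependent processes to which the results apply. The condition in (i) below is the one under which Hsiau and Yang \cite{HY} found a threshold rule for the last success.

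\begin{prop}\label{prop.examples}
The following processes have $\TP$ success chains.
\begin{enumerate}[label=\rm(\roman*)]
\item Markov-dependent trials $X_1,\dots,X_n$ whose transition probabilities $a_k=\prob(X_k=1\mid X_{k-1}=1)$ and $b_k=\prob(X_k=1\mid X_{k-1}=0)$ satisfy $a_k\le b_k$ for all $k\ge2$.
\item A renewal process observed on a bounded interval $(0,T)$, whose gap density $f$ is a P\'olya frequency function, meaning that the kernel $f(y-x)$ is $\TP$. An example of such a gap is a constant dead time plus a finite sum of independent exponential variables \cite{Karlin}.
\end{enumerate}
\end{prop}
\begin{proof}
For (i), put $a_1=b_1=\prob(X_1=1)$, and let $P^b$ be the $\TP$ matrix of independent trials with success probabilities $b_k$. Then
\[
P(i,\cdot)=\rho_iP^b(i,\cdot)+(1-\rho_i)P^b(i+1,\cdot),
\]
where $\rho_i=a_{i+1}/b_{i+1}$, with $\rho_i=1$ if $b_{i+1}=0$ or $i=n$. So $P$ is the product of a nonnegative bidiagonal matrix and $P^b$, and is $\TP$.

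For (ii), identify $[T,\infty)$ with the terminal state. The required determinants are integrals of $\det[f(y_b-x_a)]\ge0$. The kernel is continuous in total variation because translation is continuous in $L^1$.
\end{proof}

Below, $\pi_j(t)\coloneqq e^{-t}t^j/j!$.

\subsection{Selecting the last success with several choices}

Let $t_1=1$, $t_2=3/2$, $t_3=47/24,\dots$ be the threshold constants of \cite{MA16}. Theorem 3.4 in the arXiv version of that paper concerns finitely many independent trials with success probabilities in $(0,1)$ and $\prob(N=0)<e^{-t_r}$. It states that $r$ choices catch the last success with probability at least $e^{-t_1}+\dots+e^{-t_r}$.

\begin{thm}
For every finite $\TP$ success chain with $\prob(N=0)<e^{-t_r}$, the last success can be caught with $r$ choices with probability at least $e^{-t_1}+\dots+e^{-t_r}$.
\end{thm}
\begin{proof}
The cited bound extends by continuity to success probabilities in $[0,1]$. Its hypothesis involves only the law of $N$, so Corollary \ref{cor.reduce} applies.
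\end{proof}

In particular, the bound that fails for general Markov-dependent trials \cite{Ano26} holds for all those in Proposition \ref{prop.examples}(i), with no passage to a limit.

\subsection{Selecting one success from a range of ranks}

\begin{thm}
Let $1\le\ell\le m$ and $t_*=(m!/(\ell-1)!)^{1/(m-\ell+1)}$. Suppose that a $\TP$ success chain satisfies either $N\ge m$ a.s., or $\prob(N=m)>0$ and $\prob(N=\ell-1)\le\prob(N=m)$. Then the value of the problem of selecting, with one choice, a success with rank in $[\ell,m]$ is at least $\sum_{j=\ell}^m\pi_j(t_*)$.
\end{thm}
\begin{proof}
The sum is the payoff from accepting the first Poisson point in an interval of length $t_*$, so it is at most $v(w)$. The first case is covered by Theorem \ref{thm.minimax}.

In the second case put $q_j=\prob(N=j)$. By Proposition \ref{prop.spectrum} and the approximation in Theorem \ref{thm.clock}, the law of $N$ is a limit of laws of sums of independent Bernoulli variables. So $(q_j)$ is log-concave without internal zeros, and for $k\ge0$,
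\[
q_{\ell-1-k}\,q_m\le q_{\ell-1}\,q_{m-k}\le q_m\,q_{m-k}.
\]
Hence $\E w_{N+k}-\E w_{N+k+1}=q_{m-k}-q_{\ell-1-k}\ge0$, and Corollary \ref{cor.single} applies.
\end{proof}

For $\ell=m=1$ this gives the bound $1/e$ whenever $\prob(N=1)\ge\prob(N=0)$. For independent trials, that is Bruss's condition on the sum of the odds.

\subsection{Selecting the $m$th last success with two choices}

Our last example has a payoff to which the splitting argument does not apply when $m\ge2$.

\begin{thm}
Let $\tau>m$ solve $\tau^{m-1}(\tau-m)=m^m/(m+1)$. Over $\TP$ success chains with $N\ge m$ a.s., the infimum of the optimal probability of catching the $m$th last success with two choices is $\pi_m(m)+\pi_{m-1}(\tau)$.
\end{thm}
\begin{proof}
By Theorem \ref{thm.minimax} it suffices to compute the Poisson value. Accepting a point with time $t$ remaining adds $\pi_{m-1}(t)$ to the winning probability. The value $u_r(t)$ with $r$ choices is thus the unique solution of the dynamic programming equation
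\[
u_r'=(\pi_{m-1}+u_{r-1}-u_r)^+,\qquad u_r(0)=0,\qquad u_0\equiv0 .
\]
We have $\pi_j'=\pi_{j-1}-\pi_j$, and $\pi_{m-1}$ decreases on $[m,\infty)$. Substitution then shows that $u_1(t)=\pi_m(\min(t,m))$ and
\[
u_2(t)=\begin{dcases}
\pi_m(t)+\pi_{m+1}(t), & t\le m,\\
\pi_m(m)+\pi_m(t)-e^{-t}\frac{m^m}{(m+1)!}, & m\le t\le\tau,\\
\pi_m(m)+\pi_{m-1}(\tau), & t\ge\tau .
\end{dcases}
\]
The last line is the Poisson value.
\end{proof}

For $m=1$ we recover $e^{-1}+e^{-3/2}$. For $m=2$ we have $\tau=1+\sqrt{7/3}$, and the sharp bound is $2e^{-2}+\tau e^{-\tau}\approx0.4725$.

\end{document}
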